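# Sharp Tail Thresholds for Consistency and Adaptation of Bayesian Partition Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

How strongly must a prior penalise model size to keep the posterior from overfitting? Coram and Lalley (2006) studied binary regression with a prior on step functions whose cut points are random. They proved consistency, for any size prior $\nu$ of infinite support, at every regression function except the constant $1/2$. We settle the excluded case and obtain four results. Let $\kappa$ be the smallest number of cells that $\nu$ allows.

First, the posterior is consistent in probability at $1/2$ if and only if $\nu[k,\infty)=o(k^{-\kappa/4})$. Second, it is consistent almost surely if and only if an explicit series converges, which is a strictly stronger requirement. Both criteria also hold for dyadic partitions and for Voronoi partitions in every dimension. Third, given the usual lower bound on $\nu$, the first criterion is necessary and sufficient for uniform, adaptive, near-minimax contraction over Hölder balls. It replaces the exponential tails assumed in earlier work. Fourth, decision trees of uniformly random shape need no upper bound on the tail at all.

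## 1 Introduction

A partition prior for binary regression draws a number of cells $K$ from a size prior $\nu$, a partition into $K$ cells, and an independent uniform success probability for each cell. Diaconis and Freedman (1993, 1995) analysed dyadic partitions. Coram and Lalley (2006) analysed partitions of $[0,1]$ by uniformly random cut points. Their theorem gives consistency at every regression function other than pure noise, $f\equiv1/2$.

Whether their procedure is universally consistent therefore depends on this one function. To our knowledge, the size priors that handle it have not been identified. We identify them, and show that the same condition governs rates of contraction. Throughout, $\kappa=\min\operatorname{supp}\nu$.

**Weak consistency (Section 4).** The posterior is consistent in probability at pure noise exactly when
$$k^{\kappa/4}\,\nu[k,\infty)\to0. \tag{T}$$

**Strong consistency (Section 5).** Put $a_j=2^{j\kappa/4}\,\nu[2^j,2^{j+1})$. The posterior is consistent almost surely at pure noise exactly when
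$$\sum_j a_j\log^{\kappa/4}(e+1/a_j)<\infty. \tag{S}$$

**Adaptive contraction (Section 6).** Suppose $\nu_k\ge e^{-Ck\log k}$ for large $k$. Then the posterior contracts uniformly over Hölder balls at rate $n^{-\alpha/(2\alpha+d)}\log n$ if and only if (T) holds.

**Trees of uniform shape (Section 7).** Suppose the partition comes from a decision tree whose shape is uniform among the Catalan number of possibilities. Then every $\nu$ of infinite support gives almost sure consistency at every regression function. Near-minimax contraction needs only a lower bound on the tail.

**Related work.**

*Hierarchical priors for binary regression.* The closest work is that of Diaconis and Freedman (1993, 1995). For dyadic partitions they prove consistency at $1/2$ when the weights decay faster than a critical geometric rate, and inconsistency when they decay more slowly.

The comparison behind the exponent $\kappa/4$ is theirs. Relative to fair coin tossing, the smallest model has marginal likelihood about $n^{-\kappa/2}$. A partition that separates all the sample points has marginal likelihood one, and this takes about $n^2$ cells.

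Their partitions are fixed, so each marginal likelihood is a product over cells. For random partitions it is an average of such products, and these have heavy tails. Our criteria cover this case. Being exact, they also decide the critical case for the dyadic prior with random covariates.

*Contraction rates.* The general theory (Barron, Schervish and Wasserman, 1999; Ghosal, Ghosh and van der Vaart, 2000) asks for exponentially small prior mass outside a sieve. Results for histograms and trees accordingly use light-tailed or truncated size priors (van der Pas and Ročková, 2017; Ročková and van der Pas, 2020). Ghosal, Lember and van der Vaart (2008) show that the priors within models can themselves penalise dimension. We allow models of every size, including sizes far beyond $n$, and find the weakest admissible tail condition.

*Methods.* We use the testing argument of Schwartz (1965), sign tests in the style of Yatracos (1985), and a coincidence statistic related to that of Paninski (2008). The necessity of (S) uses a change of measure at a stopping time, as in Robbins and Siegmund (1970).

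**Paper organisation.** Section 2 introduces the priors and Section 3 collects the tools. Sections 4–7 contain the four theorems, and Section 8 discusses them. Appendix A verifies the geometric conditions.

## 2 Model

### 2.1 Binary regression with uniform heights

The pairs $(X_i,Y_i)$ are i.i.d., with $X_i$ uniform on $[0,1]^d$, $Y_i\in\{-1,1\}$ and $\mathbb E[Y_i\mid X_i]=u(X_i)$. Their law is $P_u$. The success probability is $f=(1+u)/2$, so pure noise is $u=0$. We write $|A|$ for volume and $\langle u,v\rangle=\int uv$.

The prior $\Pi$ draws $K\sim\nu$, then a partition into $K$ cells from a law $\Lambda_K$, and then independent heights uniform on $[-1,1]$. The resulting step function is $v$, and $\Pi_k$ is the prior given $K=k$. For a set $\mathcal V$ of parameters, put
$$L_n(v)=\prod_{i\le n}\bigl(1+Y_iv(X_i)\bigr),\qquad Z_n(\mathcal V)=\int_{\mathcal V}L_n\,d\Pi .$$
The posterior is $\Pi(\mathcal V\mid\mathcal D_n)=Z_n(\mathcal V)/Z_n$, where $Z_n$ is the integral over all parameters. It is *weakly consistent* at $u$ if $\Pi(\|v-u\|_1>\varepsilon\mid\mathcal D_n)\to0$ in $P_u$-probability for every $\varepsilon>0$. It is *strongly consistent* if the convergence is almost sure.

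For an event $E$ determined by the first $n$ observations, Fubini's theorem gives
$$\mathbb E_u\bigl[1_E\,Z_n(\mathcal V)/L_n(u)\bigr]\le\int_{\mathcal V}P_v(E)\,d\Pi. \tag{2.1}$$
When $u=0$ this is an equality, and $Z_n(\mathcal V)$ is a nonnegative martingale. We use Ville's inequality: such a martingale ever reaches level $x$ with probability at most its mean divided by $x$.

### 2.2 Partition priors

Sections 3–6 concern three families.

- *Intervals:* $d=1$, with $k-1$ independent uniform cut points. This is the prior of Coram and Lalley.
- *Dyadic:* $d=1$, with $k$ equal intervals and $k$ a power of two.
- *Voronoi:* any $d$, with the Voronoi cells of $k$ independent uniform sites.

**Definition 2.1.** A family $(\Lambda_k)$ is *regular* if there are constants $c,C>0$ such that the following hold for all admissible $k$.

- **(R1)** With probability at least $1-Ce^{-ck}$, at least $ck$ cells each contain an axis-parallel cube of volume $c/k$.
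- **(R2)** For $\lambda\ge C$, the total volume $V_\lambda$ of the cells larger than $\lambda/k$ satisfies $\mathbb Ee^{ckV_\lambda}\le\exp(ke^{-c\lambda})$.
- **(R3)** The $k$-cell partitions divide any $n$ points in at most $(n+k)^{Ck}$ ways.
- **(R4)** For each $q$ there is $C_q$ such that, for $k\ge q$, the first $q$ cells satisfy $\mathbb E\prod_{i\le q}|A_i|^{-3/5}\le C_qk^{C_q}$.

All three families are regular (Appendix A). By Jensen's inequality, (R2) gives $\mathbb EV_\lambda\le e^{-c\lambda}/c$ for $\lambda\ge C$. Hence
$$\mathbb E\sum_A|A|^2=\frac1k\int_0^\infty\mathbb EV_\lambda\,d\lambda\le\frac Ck. \tag{2.2}$$

### 2.3 Size prior

Write $I_j=[2^j,2^{j+1})$ and $w_j=\nu(I_j)$, so that $a_j=2^{j\kappa/4}w_j$. Condition (T) is equivalent to $a_j\to0$. Condition (S) reads $\sum_j\psi(a_j)<\infty$, where $\psi(a)=a\log^{\kappa/4}(e+1/a)$ and $\psi(0)=0$.

The constants $c,C$ may change from line to line. They may depend on $d$, the family and $\nu$.

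## 3 Marginal Likelihoods and Tests

In Sections 3–5 the family is regular.

### 3.1 Marginal likelihoods

Let $N(A)$ be the number of sample points in $A$ and $S(A)$ the sum of their labels. Integrating out the height of a cell gives the factor
$$\frac{2^{N}}{(N+1)\binom{N}{(N+S)/2}}. \tag{3.1}$$
Consider the prior predictive law, given the design and the partition. By (3.1), the sums $S(A)$ are independent, and each is uniform on its $N(A)+1$ possible values.

Call index $i$ a *collision* if $X_i$ falls in a cell that contains an earlier point. Let $R_n$ count the collisions up to time $n$.

**Lemma 3.1 (Evidence floor and collisions).**

(a) For every sample, $Z_n\ge\nu_\kappa(n+1)^{-\kappa/2}$.

(b) Let $Q$ be the joint law of the parameter and the data, with $K$ conditioned to lie in a subset of $[k,\infty)$. Then $\mathbb E_QR_n\le Cn^2/k$. Every event $E$ determined by the first $n$ observations satisfies
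$$Q(E)\le2^rP_0(E)+Q(R_n>r)\qquad(r\ge0). \tag{3.2}$$
Replacing the labels at collisions by fresh fair signs produces data with law $P_0$.

*Proof.* Since $\binom N{\lfloor N/2\rfloor}\le2^N/\sqrt{N+1}$, each factor (3.1) is at least $(n+1)^{-1/2}$. This proves (a).

The bound on $\mathbb E_QR_n$ follows from (2.2). Given the design and the partition, the first labels in distinct cells are independent fair signs. This proves the last claim. It also shows that each label sequence has conditional probability at most $2^{-(n-R_n)}$, which gives (3.2). ∎

### 3.2 A test against small models

**Lemma 3.2 (Sign test).** Let $\mathcal S$ be a class of $\pm1$-valued functions with at most $e^\Gamma$ patterns on any $n$ points, and let $n\varepsilon^2\ge16\Gamma$. There is an event $E$ with $P_u(E^c)\le e^{-n\varepsilon^2/32}$ such that $P_v(E)\le e^{-n\varepsilon^2/32}$ whenever $\langle h,v-u\rangle\ge\varepsilon$ for some $h\in\mathcal S$.

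*Proof.* Let $E$ be the event that $n^{-1}\sum_ih(X_i)(Y_i-u(X_i))\le\varepsilon/2$ for all $h\in\mathcal S$. Given the design, Hoeffding's inequality and a union bound give $P_u(E^c)\le e^{\Gamma-n\varepsilon^2/8}$. The second claim is Hoeffding's inequality for a single $h$. ∎

We apply this to the functions $h=\operatorname{sign}(v-u)$, with $\operatorname{sign}0=1$. Varying the height of a cell with $N$ points produces at most $N+1$ patterns. By (R3), the models with $K\le k$ therefore have $\Gamma\le Ck\log n$ when $k\le n$ and $n\ge2$.

### 3.3 A test against large models

Let $\tilde P_v$ be the i.i.d. law whose one-observation density with respect to $P_0$ is
$$\frac{(1+yu(x))(1+yv(x))}{1+\langle u,v\rangle}.$$
It is needed only in Section 6.

**Lemma 3.3 (Pair test).** There is $\eta\in(0,1]$ such that the following hold, with constants independent of $u$.

(a) $\Pi_k(\|v-u\|_1\le\eta)\le Ce^{-ck}$.

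(b) Put $t=\min(n,n^2/2^j)$. There is an event $E_{n,j}$, determined by the first $n$ observations, such that for all $k\in I_j$,
$$P_u(E_{n,j}^c)\le Ce^{-ct},\qquad\int P_v(E_{n,j})\,d\Pi_k\le Ce^{-ct}+Ce^{-ck}.$$

(c) If $\|u\|_2\le\eta/8$, the last bound also holds with $\tilde P_v$ in place of $P_v$.

*Proof.* Divide $[0,1]^d$ into $H$ equal cubes $B$. Choose $H$ between $\max(n,C'2^j)$ and $2^d$ times that number, where $C'$ is a large constant. Then $n^2/H\asymp t$. Put $\sigma(g)=\sum_B|\int_Bg|$.

*The prior produces a signal.* On the event in (R1), at least $ck$ cells each contain a union $U$ of grid cubes with $|U|\ge2^{-d}c/k$. For each such cell, independently and with probability at least $1/2$, the height differs by at least $1/2$ from the average of $u$ on $U$. Hoeffding's inequality yields $\eta$ such that
$$\Pi_k\bigl(\sigma(v-u)\le\eta\bigr)\le Ce^{-ck}. \tag{3.3}$$
Since $\sigma(g)\le\|g\|_1$, this proves (a).

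*Pairs detect the signal.* Put $\xi=Y-u(X)$. Consider any i.i.d. law under which $X$ has density at most $3$, and write $p_B=P(X\in B)$ and $\mu_B=\mathbb E[\xi1_B(X)]$. Use a Poisson number of observations, with mean $n/2$. More than $n$ are required with probability at most $e^{-cn}$, and in that case we accept.

Let $T_B$ be the product of the two values of $\xi$ in $B$ if $B$ contains exactly two points, and zero otherwise. The $T_B$ are independent and bounded by $4$, and
$$\mathbb ET_B=\tfrac18e^{-np_B/2}\,n^2\mu_B^2,\qquad\sum_B\mathbb ET_B^2\le2n^2\sum_Bp_B^2\le6n^2/H.$$
If all $\mu_B$ vanish, $\sum_BT_B$ has mean zero. If $\sum_B|\mu_B|\ge\eta/2$, Cauchy–Schwarz shows that its mean is at least $c_1n^2/H$, where $c_1=e^{-3/2}\eta^2/32$.

Accept when $\sum_BT_B\le c_1n^2/(2H)$. By Bernstein's inequality, both error probabilities are at most $Ce^{-ct}$. Let $E_{n,j}$ be the event that the acceptance probability, given the first $n$ observations, is at least $1/2$. This removes the auxiliary randomness and at most doubles the errors.

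Under $P_v$ we have $\mu_B=\int_B(v-u)$, so (b) follows from (3.3).

For (c), the identity $(y-u)(1+yu)=y(1-u^2)$ shows that under $\tilde P_v$,
$$\mu_B=\frac{\int_Bv(1-u^2)}{1+\langle u,v\rangle}.$$
If $\sigma(v-u)>\eta$, then $\sum_B|\mu_B|\ge(\eta-2\|u\|_2)/(1+\|u\|_2)\ge\eta/2$. The density of $X$ is $(1+uv)/(1+\langle u,v\rangle)\le3$, so the same test applies. ∎

## 4 Weak Consistency

In Sections 4 and 5 the true function is $u=0$, and $\mathcal G=\{\|v\|_1\le\eta\}$. We bound the marginal likelihood far from zero and near zero, uniformly over all later times.

### 4.1 Mass far from the truth

**Proposition 4.1 (Far mass).** Suppose $\sup_ja_j<\infty$. There is $c_0\in(0,1]$ such that, with
$$r_j=m^2/2^j,\qquad\Delta(m)=\sum_j\min\bigl\{a_jr_j^{\kappa/4},\,e^{-c_0r_j}\bigr\},$$
we have, for all $\varepsilon,x>0$,
$$P_0\Bigl(\sup_{n\ge m}Z_n(\|v\|_1>\varepsilon)\ge xm^{-\kappa/2}\Bigr)\le C_{\varepsilon,x}\bigl(\Delta(m)+1/m\bigr).$$

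*Proof.* Cover $\{\|v\|_1>\varepsilon\}$ by pieces $\mathcal V$. Attach to each piece an event $E$ determined by the first $m$ observations. Apply Ville's inequality to the martingale $\sum_{\mathcal V}1_EZ_n(\mathcal V)$, $n\ge m$. The probability is then at most the sum over pieces of the cost
$$P_0(E^c)+x^{-1}m^{\kappa/2}\int_{\mathcal V}P_v(E)\,d\Pi.$$

For the piece $\{K<2\log^2m,\ \|v\|_1>\varepsilon\}$, use Lemma 3.2. For each block $\{K\in I_j\}$ with $\log^2m\le2^j\le m$, use $E_{m,j}$. The total cost of these pieces decays faster than any power of $m$.

For a block with $2^j>m$, note that $m^{\kappa/2}w_j=a_jr_j^{\kappa/4}$ and $r_j<2^j$. Taking $E$ to be the sure event costs $x^{-1}a_jr_j^{\kappa/4}$. Taking $E=E_{m,j}$ costs at most
$$Ce^{-cr_j}\bigl(1+x^{-1}a_jr_j^{\kappa/4}\bigr)\le C_xe^{-c_0r_j}.$$
Choose the cheaper option for each block. ∎

Since the $r_j$ form a geometric sequence, every $\rho\ge1$ gives
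$$\Delta(m)\le Ce^{-c_0\rho}+\sum_{j:\,r_j\le\rho}a_jr_j^{\kappa/4}. \tag{4.1}$$

### 4.2 Mass near the truth

Let $\mathcal G_m$ be the set of parameters with $K=\kappa$ and all heights in $[-m^{-1/8},m^{-1/8}]$. For large $m$ it lies in $\mathcal G$.

**Proposition 4.2 (Near mass).** For every size prior $\nu$:

(a) $P_0\bigl(\sup_{n\ge m}Z_n(\mathcal G\setminus\mathcal G_m)\ge m^{-\kappa/2}\bigr)\le m^{-1/50}$ for large $m$.

(b) The variables $m^{\kappa/2}\sup_{n\ge m}Z_n(\mathcal G_m)$ are tight under $P_0$.

*Proof.* Counts and sums refer to the first $m$ observations. For $s\in\{1/2,3/5\}$ and $x\ge1$, call a set $A$ *$(s,x)$-balanced* if
$$|S(A)|\le x\,m^{s-1/2}N(A)^{1-s}.$$
Under the prior predictive law, given the design and the partition, a cell is balanced with probability at most $2xm^{s-1/2}(N(A)+1)^{-s}$. These events are independent across cells.

The multinomial formula gives $\mathbb E\prod_{i\le q}(N(A_i)+1)^{-1}\le\prod_{i\le q}(m|A_i|)^{-1}$. By Jensen's inequality, given only the partition, the cells $A_1,\dots,A_q$ are all balanced with probability at most
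$$(2x)^q\,m^{-q/2}\prod_{i\le q}|A_i|^{-s}. \tag{4.2}$$

(a) Let $E$ be the event that every possible cell of a partition with $K\le\log^2m$ is $(1/2,\log^2m)$-balanced. By (R3) and Hoeffding's inequality,
$$P_0(E^c)\le2\exp\bigl(C\log^3m-\tfrac12\log^4m\bigr).$$
We bound $\int_{\mathcal G\setminus\mathcal G_m}P_v(E)\,d\Pi$ by splitting into four parts.

- The part with $K>\log^2m$ has prior mass at most $Ce^{-c\log^2m}$, by Lemma 3.3(a).
- For $\kappa<K\le\log^2m$, use (4.2) with $q=\kappa+1$ and then (R4). The contribution is at most $(\log m)^Cm^{-(\kappa+1)/2}$.
- Suppose $K=\kappa$ and some cell has volume below $m^{-1/4}$. Then $\prod|A_i|^{-1/2}\le m^{-1/40}\prod|A_i|^{-3/5}$. By (4.2) and (R4), the contribution is at most $(\log m)^Cm^{-\kappa/2-1/40}$.
- Otherwise $K=\kappa$ and some cell $A$ has volume at least $m^{-1/4}$ and height exceeding $m^{-1/8}$ in absolute value. Then $|\mathbb E_vS(A)|\ge m^{5/8}$, so Hoeffding's inequality gives $P_v(E)\le e^{-cm^{1/4}}$.

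Ville's inequality for $1_EZ_n(\mathcal G\setminus\mathcal G_m)$ now gives (a).

(b) By (R3), the possible cells of $\kappa$-cell partitions form a VC class. Such a class has $L^2$ covering numbers polynomial in the inverse radius, under every probability measure. Dudley's entropy bound, applied given the design, therefore yields
$$\mathbb E_0\sup_{A:\,N(A)\le pm}|S(A)|\le C\sqrt{pm\log(e/p)}\qquad(0<p\le1)$$
(van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8).

Let $E'$ be the event that all these cells are $(3/5,x)$-balanced. Apply Markov's inequality to each range $pm/2<N(A)\le pm$, with $p=1,\frac12,\frac14,\dots$ This gives
$$P_0(E'^c)\le Cx^{-1}\sum_pp^{1/10}\sqrt{\log(e/p)}\le C/x.$$
By (4.2) and (R4), $\mathbb E_0[1_{E'}Z_m(K=\kappa)]\le Cx^\kappa m^{-\kappa/2}$. Ville's inequality completes the proof. ∎

### 4.3 The threshold

**Theorem 4.3 (Weak consistency at pure noise).** For a regular family, the posterior is weakly consistent at $u=0$ if and only if (T) holds. If $k^{\kappa/4}\nu[k,\infty)\to\infty$, then $\Pi(\mathcal G\mid\mathcal D_n)\to0$ in $P_0$-probability.

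*Proof.* Suppose $a_j\to0$. In (4.1), let $m\to\infty$ and then $\rho\to\infty$. This shows that $\Delta(m)\to0$. Proposition 4.1 and Lemma 3.1(a) give weak consistency.

For the converse, fix a small $\delta>0$, and let $m,k\to\infty$ with $\delta\sqrt k/2\le m\le\delta\sqrt k$. A partition with no collisions has marginal likelihood one. By Lemma 3.1(b) and Markov's inequality, with probability at least $1-C\delta^2$,
$$Z_m(K\ge k)\ge\tfrac12\nu[k,\infty)\ge c_\delta\,k^{\kappa/4}\nu[k,\infty)\,m^{-\kappa/2}.$$
The part of this integral over $\mathcal G$ has mean at most $Ce^{-ck}$, by Lemma 3.3(a). Also, $m^{\kappa/2}Z_m(\mathcal G)$ is tight, by Proposition 4.2.

If (T) fails, then along a subsequence the odds $Z_m(\mathcal G^c)/Z_m(\mathcal G)$ exceed a positive constant with probability at least $1/2$. So consistency fails.

If $k^{\kappa/4}\nu[k,\infty)\to\infty$, take $k=\lceil m^2/\delta^2\rceil$. Since $\delta$ is arbitrary, the odds tend to infinity in probability. ∎

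**Corollary 4.4 (Universal consistency).** Let $\nu$ have infinite support. The interval prior is weakly consistent at every measurable regression function if and only if (T) holds.

*Proof.* Theorem 1 of Coram and Lalley (2006) gives consistency at every $u$ that is not almost everywhere zero. Theorem 4.3 treats $u=0$. ∎

## 5 Strong Consistency

**Theorem 5.1 (Series test).** For a regular family, the posterior is strongly consistent at $u=0$ if and only if (S) holds.

*Proof of sufficiency.* Fix $j$ with $a_j>0$. As $m$ runs over the powers of two, $r_j$ runs over a geometric sequence. Splitting this sequence at $c_0^{-1}\log(e+1/a_j)$ gives
$$\sum_{m=1,2,4,\dots}\min\bigl\{a_jr_j^{\kappa/4},\,e^{-c_0r_j}\bigr\}\le C\psi(a_j).$$
Thus (S) implies $\sum_i\Delta(2^i)<\infty$. By Proposition 4.1 and the Borel–Cantelli lemma, $n^{\kappa/2}Z_n(\|v\|_1>\varepsilon)\to0$ almost surely. Now apply Lemma 3.1(a).

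*Proof of necessity.* Suppose that the posterior is strongly consistent and $\sum_j\psi(a_j)=\infty$. By Theorem 4.3, $a_j\to0$. Write $F_n=Z_n(\mathcal G^c)$ and $G_n=Z_n(\mathcal G)$. Choose $n_0$ so large that
$$\tau=\inf\{n\ge n_0:F_n\ge G_n\}$$
satisfies $P_0(\tau<\infty)\le1/10$. Changing measure on each event $\{\tau=n\}$ gives
$$1\ge P_0(\tau<\infty)=\int_{\mathcal G^c}\mathbb E_v\Bigl[\frac{1\{\tau<\infty\}}{F_\tau}\Bigr]d\Pi. \tag{5.1}$$
We show that the right-hand side is infinite.

*Step 1: selecting blocks.* Call $j$ a *peak* if $a_i\le a_j2^{|i-j|/8}$ for all $i$. For any $j$, an index $i$ maximising $a_i2^{-|i-j|/8}$ is a peak, by the triangle inequality. It satisfies $a_j\le a_i2^{-|i-j|/8}$.

Since $\psi(ta)\le C\sqrt t\,\psi(a)$ for $0\le t\le1$, the sum of $\psi(a_j)$ over peaks diverges. It still diverges after we discard the peaks with $a_j<j^{-2}$.

Fix a small $\delta>0$, and let $j\to\infty$ along the remaining peaks. Put $\ell=\log(1/a_j)$, so that $\ell\to\infty$ and $\ell\le2\log j$. Define
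$$m'=\lfloor\delta2^{j/2}\rfloor,\qquad m=\lfloor\sqrt{\delta\ell}\,2^{j/2}\rfloor,\qquad M=\lfloor j^{1/4}2^{j/2}\rfloor.$$
For large $j$ we have $n_0<m'<2^{j/2}\le m<M$. Let $Q$ be the joint law of the parameter and the data given $K\in I_j$.

*Step 2: under $Q$, usually $\tau>m$.* By (3.2) with $r=0$,
$$Q(\tau\le m')\le1/10+C\delta^2.$$

For an integer $p\in[m',m]$, put $r_i=p^2/2^i$ and $\rho=\ell/c_0$. Then $\delta^2/4\le r_j\le\rho$. If $r_i\le\rho$, we have
$$2^{|i-j|}=\max(r_i/r_j,\,r_j/r_i)\le C_\delta\,\rho^2/r_i.$$
Since $j$ is a peak, (4.1) gives
$$\Delta(p)\le Ca_j+C_\delta\,a_j\rho^{1/4}\sum_{i:\,r_i\le\rho}r_i^{\kappa/4-1/8}\le C_\delta\,a_j\ell^\kappa.$$

If $p<\tau\le2p$, then $F_\tau\ge Z_\tau/2\ge cp^{-\kappa/2}$, by Lemma 3.1(a). Cover $(m',m]$ by $O_\delta(\log\ell)$ such intervals and apply Proposition 4.1. For large $j$ this gives $P_0(m'<\tau\le m)\le e^{-\ell/2}$. Using (3.2) with $r=\ell/4$,
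$$Q(m'<\tau\le m)\le2^{\ell/4}e^{-\ell/2}+Q(R_m>\ell/4)\le o(1)+C\delta.$$

*Step 3: under $Q$, the near mass stays small.* Since $\mathbb E_QR_M\le C\sqrt j$, we have $R_M\le j^{3/4}$ with probability $1-o(1)$. Also $2^{j^{3/4}}m^{-1/50}\to0$. By (3.2) and Proposition 4.2(a), with $Q$-probability $1-o(1)$,
$$\max_{m\le n\le M}Z_n(\mathcal G\setminus\mathcal G_m)\le m^{-\kappa/2}.$$

On $\mathcal G_m$, changing at most $j^{3/4}$ labels changes $L_n(v)$ by a factor of at most
$$\Bigl(\frac{1+m^{-1/8}}{1-m^{-1/8}}\Bigr)^{j^{3/4}}\le2.$$
Combine this with the coupling in Lemma 3.1(b) and with Proposition 4.2(b). We obtain a constant $C_2$ such that
$$Q\Bigl(\max_{m\le n\le M}G_n\le C_2m^{-\kappa/2}\Bigr)\ge\frac9{10}-o(1). \tag{5.2}$$

*Step 4: under $Q$, usually $\tau\le M$.* The $Q$-law of the first $M$ observations has density $D=Z_M(K\in I_j)/w_j$ with respect to $P_0$. Lemma 3.3(b), with $t\asymp\sqrt j$, gives
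$$Q(D\le j^3)\le j^3P_0(E_{M,j}^c)+Q(E_{M,j})\to0.$$
When $D>j^3$,
$$Z_M\ge j^3a_j2^{-j\kappa/4}\ge j\,m^{-\kappa/2}.$$
On the event in (5.2), this implies $F_M>G_M$ for large $j$.

*Step 5: conclusion.* By Lemma 3.3(a), $Q(v\in\mathcal G)\to0$. Take $\delta$ small and $j$ large. With $Q$-probability at least $1/2$, we then have $v\notin\mathcal G$, $m<\tau\le M$, and the event in (5.2). One observation at most doubles a likelihood, so in that case
$$F_\tau\le2F_{\tau-1}<2G_{\tau-1}\le2C_2m^{-\kappa/2}.$$
Block $I_j$ therefore contributes at least $cw_jm^{\kappa/2}\ge c_\delta\psi(a_j)$ to (5.1). These contributions have an infinite sum, a contradiction. ∎

Table 1 evaluates the two criteria for a scale of heavy-tailed size priors.

**Table 1.** Consistency at pure noise when $\nu_1>0$ and $\nu_k\asymp k^{-p}(\log k)^{-\beta}$ for large $k$.

| Size prior | Weak | Strong |
|---|---|---|
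| $p<5/4$, or $p=5/4$ and $\beta\le0$ | no | no |
| $p=5/4$ and $0<\beta\le1$ | yes | no |
| $p>5/4$, or $p=5/4$ and $\beta>1$ | yes | yes |

## 6 Adaptive Contraction

For $\alpha\in(0,1]$, $L>0$ and $b\in(0,1)$, let $\mathcal H$ be the Hölder ball of functions with $|u(x)-u(x')|\le L|x-x'|^\alpha$ and $\|u\|_\infty\le b$. Its minimax $L^1$ rate is $n^{-\alpha/(2\alpha+d)}$. Put
$$\varepsilon_n=n^{-\alpha/(2\alpha+d)}\log n.$$
Constants may now depend on $\mathcal H$. The prior does not.

### 6.1 The denominator

Write $\mathrm{KL}(u,v)$ for the Kullback–Leibler divergence of $P_u$ from $P_v$ for one observation. The next lemma is standard and holds for any prior.

**Lemma 6.1.** Suppose that $\Pi(\mathcal U)>0$ and that the mean of $\mathrm{KL}(u,v)$ under $\Pi(\cdot\mid\mathcal U)$ is at most $\beta$. Then, for $t>0$,
$$P_u\bigl(Z_n/L_n(u)<\Pi(\mathcal U)e^{-t}\bigr)\le(n\beta+1)/t,$$
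and $\liminf_n n^{-1}\log(Z_n/L_n(u))\ge-\beta$ almost surely.

*Proof.* Let $\zeta_i$ be the mean of $\log\frac{1+Y_iv(X_i)}{1+Y_iu(X_i)}$ under $\Pi(\cdot\mid\mathcal U)$. Jensen's inequality gives $Z_n/L_n(u)\ge\Pi(\mathcal U)e^{\sum_i\zeta_i}$ and $\mathbb E_ue^{\zeta_i}\le1$.

The positive part of $\sum_i\zeta_i$ thus has mean at most $1$. Since $\mathbb E_u\zeta_i\ge-\beta$, its negative part has mean at most $n\beta+1$. Apply Markov's inequality and the strong law of large numbers. ∎

### 6.2 The minimal tail condition

**Theorem 6.2 (Adaptation).** Take the interval or Voronoi family, with $\nu_k\ge e^{-Ck\log k}$ for all large $k$. For every Hölder ball $\mathcal H$,
$$\sup_{u\in\mathcal H}\mathbb E_u\,\Pi(\|v-u\|_1>\varepsilon_n\mid\mathcal D_n)\to0 \tag{6.1}$$
if and only if (T) holds. Without (T), (6.1) still holds when the supremum is restricted to $\|u\|_2>1/\log n$.

*Proof.* Necessity follows from Theorem 4.3, since $0\in\mathcal H$. For sufficiency, put
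$$\delta=(\log n/n)^{\alpha/(2\alpha+d)},\qquad s=n\delta^2,\qquad\omega=\log\log n,\qquad K_n=s\omega^2.$$
Then $n\varepsilon_n^2\ge s\log^{4/3}n$. For some $\gamma>0$ and all large $n$, we also have $K_n\le n^{1-\gamma}$. All estimates below are uniform over $\mathcal H$.

*Denominator.* Divide each axis into $\lceil\delta^{-1/\alpha}\rceil$ equal parts. Let $\mathcal U$ require exactly one site or cut point in each resulting cube. Let it also require each height to be within $\delta$ of the value of $u$ at a chosen point of its cell.

There are $O(s/\log n)$ cells, so $\Pi(\mathcal U)\ge e^{-Cs}$. Every cell has diameter $O(\delta^{1/\alpha})$, so on $\mathcal U$,
$$\mathrm{KL}(u,v)\le\int\frac{(u-v)^2}{1-v^2}\le C\delta^2.$$
By Lemma 6.1, $Z_n/L_n(u)\ge e^{-2s\omega}$ with probability $1-o(1)$.

Call $\mathcal V$ *negligible* if some event $E$ has $P_u(E^c)\to0$ and $\int_{\mathcal V}P_v(E)\,d\Pi=o(e^{-2s\omega})$. By (2.1), the posterior mass of a negligible set tends to zero in probability.

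*Small and intermediate models.* The set $\{K<2K_n,\ \|v-u\|_1>\varepsilon_n\}$ is negligible by Lemma 3.2, because $K_n\log n=o(n\varepsilon_n^2)$. There are $O(\log n)$ blocks with $K_n\le2^j\le n^2/K_n$. Their union is negligible by Lemma 3.3(b), because each has $t\ge K_n$.

*Large models.* The remaining blocks have $2^j>n^2/K_n\ge n^{1+\gamma}$. For $k$ in such a block, we claim that
$$\int e^{2n\langle u,v\rangle}\,d\Pi_k\le e\cdot\exp\bigl(Cn^2\|u\|_2^2\,k^{-1}\log k\bigr). \tag{6.2}$$
Take $\lambda=c^{-1}\log k$ in (R2). Integrating the height of a cell $A$ gives a factor of at most $\exp(2n^2|A|\int_Au^2)$. Use this for the cells of volume at most $\lambda/k$. The other cells contribute at most $e^{2nV_\lambda}$ together. This has mean at most $e$, because $2n\le ck$. The claim follows.

*Case 1: $\|u\|_2>1/\log n$.* By (6.2) and Markov's inequality,
$$\Pi_k\bigl(\langle u,v\rangle>\tfrac12\|u\|_2^2\bigr)\le e^{1-n\|u\|_2^2/2}.$$
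Let $E=\{n^{-1}\sum_iu(X_i)Y_i\ge\frac34\|u\|_2^2\}$. Hoeffding's inequality gives $P_u(E^c)\le e^{-n\|u\|_2^4/32}$. It gives the same bound on $P_v(E)$ whenever $\langle u,v\rangle\le\frac12\|u\|_2^2$. So the large models are negligible. Condition (T) has not been used so far, which proves the last claim of the theorem.

*Case 2: $\|u\|_2\le1/\log n$.* Here we compare with the floor in Lemma 3.1(a). Put $r_j=n^2/2^j$. The right-hand side of (6.2) is at most $Ce^{o(1)r_j}$, uniformly over $k\in I_j$ and over the large blocks. To see this, treat $k\le n^3$ and $k>n^3$ separately.

For every event $E$,
$$\mathbb E_u[1_EL_n(v)]=(1+\langle u,v\rangle)^n\,\tilde P_v(E).$$
Cauchy–Schwarz, (6.2) and Lemma 3.3(c) therefore give
$$\mathbb E_u\bigl[1_{E_{n,j}}Z_n(K\in I_j)\bigr]\le Cw_je^{-cr_j},\qquad\mathbb E_uZ_n(K\in I_j)\le Cw_je^{r_j}.$$

Fix $\rho\ge1$. Let $E$ be the intersection of the events $E_{n,j}$ over the large blocks with $r_j>\rho$. Then $P_u(E^c)\le Ce^{-c\rho}$. Use the first bound when $r_j>\rho$ and the second otherwise. Summing over the large blocks,
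$$\sum_j\mathbb E_u\bigl[1_EZ_n(K\in I_j)\bigr]\le C_\rho\,n^{-\kappa/2}\sum_ja_jr_j^{\kappa/4}e^{-cr_j}=o(n^{-\kappa/2}),$$
by (T). Apply Lemma 3.1(a) and let $\rho\to\infty$. ∎

## 7 Decision Trees of Uniform Shape

Given $K=k$, now draw a binary tree uniformly from the $\mathrm{Cat}_{k-1}$ shapes with $k$ leaves, where $\mathrm{Cat}_k$ is the $k$th Catalan number (Denison, Mallick and Smith, 1998). Each internal node splits its cell along a uniform coordinate, at a uniform point of the corresponding side. The heights are as before.

### 7.1 Effective size

However large $k$ is, most of the volume lies in a few leaves.

**Lemma 7.1 (Effective size).** Let $k,J\ge1$ and $0<\varepsilon\le1/e$. Except with $\Pi_k$-probability
$$CJ^3\exp\bigl(-J/(72\log^2(1/\varepsilon))\bigr),$$
there is a tree function $\tilde v$ with at most $J+1$ leaves and $\|v-\tilde v\|_1\le\varepsilon$. The constant $C$ is absolute.

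*Proof.* Explore the tree, starting with the root as the only open node. At each step, examine an open node of largest volume. Close it if it is a leaf, and otherwise replace it by its two children. Let $W_t$ be the number of open nodes after $t$ steps.

Suppose first that each examined node is a leaf with probability $1/2$, independently. Then $W$ is a simple random walk started at $1$ and stopped at $0$. Every shape with $k$ leaves has probability $2^{-T}$, where $T=2k-1$. So $\Pi_k$ is this law conditioned on hitting $0$ at time $T$. If $T\le J$ we may take $\tilde v=v$, so assume $T>J$.

Let $q(w,t)$ be the probability that the walk started at $w$ first hits $0$ at time $t$. By the hitting time theorem (van der Hofstad and Keane, 2008), $q(w,t)$ equals $w/t$ times the probability that the unstopped walk is at $0$ at time $t$. Hence $q(w,t)\le wt^{-3/2}$ and $q(1,T)\ge cT^{-3/2}$. On the first $J$ steps, the conditioned law therefore has density
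$$\frac{q(W_J,T-J)}{q(1,T)}\le C(J+1)^{5/2}$$
with respect to the unconditioned law.

Put $h=J/(3\log(1/\varepsilon))\le J/3$. We may assume $h\ge2$, since the claim is trivial otherwise. By the maximal form of Hoeffding's inequality, the unconditioned walk exceeds $h$ within $J$ steps with probability at most $e^{-h^2/(8J)}$. Multiplying by the density bound gives the stated exceptional probability.

If the walk stays at or below $h$, it closes $(J+1-W_J)/2\ge J/3$ leaves. Each closure removes at least a fraction $1/h$ of the open volume. The remaining open volume is thus at most $e^{-J/(3h)}=\varepsilon$. Set $\tilde v=v$ on the closed leaves and $\tilde v=0$ on the open nodes. ∎

### 7.2 Consistency without a size penalty

**Theorem 7.2 (Trees).** For the uniform-shape tree prior:

(a) If $\nu$ has infinite support, the posterior is strongly consistent at every measurable $u$, including $u=0$.

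(b) If $\nu[k,\infty)\ge e^{-Ck\log k}$ for large $k$, then (6.1) holds for every Hölder ball, with $\varepsilon_n\log n$ in place of $\varepsilon_n$.

*Proof.* *Tests.* Consider a tree with $q$ leaves, some possibly empty. Its partition of a given sample is determined by its shape, its split coordinates and the number of points in each leaf. Indeed, the number of points sent left at a node determines which points they are. So there are at most $(4d)^q\binom{n+q}q$ such partitions.

Each partition yields at most $\prod_A(N(A)+1)\le(1+n/q)^q$ patterns of $\operatorname{sign}(\tilde v-u)$. For trees with at most $q=J+1$ leaves, Lemma 3.2 therefore applies with
$$\Gamma=q\log\bigl(4ed(1+n/q)^2\bigr).$$

If $\|v-u\|_1>\varepsilon$ and $\|v-\tilde v\|_1\le\varepsilon/4$, then $h=\operatorname{sign}(\tilde v-u)$ satisfies $\langle h,v-u\rangle\ge\varepsilon/2$. For $\varepsilon\le1$ and $n\varepsilon^2\ge64\Gamma$, Lemmas 3.2 and 7.1 give an event $E$ with
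$$P_u(E^c)+\int_{\|v-u\|_1>\varepsilon}P_v(E)\,d\Pi\le2e^{-n\varepsilon^2/128}+CJ^3e^{-J/(72\log^2(4/\varepsilon))}. \tag{7.1}$$

*Prior mass.* Let $u'$ belong to a Hölder ball, and let $\delta$ be small. Choose a power of two $p\in[\delta^{-1/\alpha},2\delta^{-1/\alpha})$. Put $k=p^d$ and $D=d\log_2p$. Define $\mathcal U$ by the following requirements.

- The first $D$ levels are complete and cycle through the coordinates. Each relative split position is within $1/(2D)$ of $1/2$.
- The leftmost node at depth $D$ is split again, and its left child has volume at most $\delta^2$. This *exceptional cell* carries an arbitrary subtree with arbitrary heights.
- The other $k$ cells are leaves. Each has height within $\delta$ of the value of $u'$ at its centre.

The Catalan step ratio is $\mathrm{Cat}_{i-1}/\mathrm{Cat}_i=(i+1)/(4i-2)\ge1/4$ (see, for example, Jakaite and Schetinin, 2026, Proposition 4.1(b)). For every $K\ge k+1$, the required shape thus has probability $\mathrm{Cat}_{K-k-1}/\mathrm{Cat}_{K-1}\ge4^{-k}$. Hence
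$$\Pi(\mathcal U)\ge\nu[k+1,\infty)\,\delta^2\bigl(\delta/(4dD)\bigr)^k. \tag{7.2}$$

The ordinary leaves have sides at most $e/p$. On them $|v-u'|\le C\delta$, and $v$ is bounded away from $\pm1$. On the exceptional cell, the pointwise divergence is at most $\log(2/(1-|v|))$, whatever $u$ is. This has prior mean $1+\log2$. So the exceptional cell contributes at most $2\delta^2$ to the mean of $\mathrm{KL}(u,v)$ on $\mathcal U$.

(a) Fix $\beta>0$. For $\rho\in(0,1)$ we have $\mathrm{KL}(u,(1-\rho)u)\le-\log(1-\rho)$. Also, $\mathrm{KL}(u,\cdot)$ is $L^1$-Lipschitz on functions bounded by $1-\rho$. So some Lipschitz $u'$ with $\|u'\|_\infty<1$ has $\mathrm{KL}(u,u')\le\beta/2$.

For small $\delta$, the mean of $\mathrm{KL}(u,v)$ on the corresponding set $\mathcal U$ is at most $\beta$. Since $\beta$ is arbitrary, (7.2) and Lemma 6.1 give $\liminf_nn^{-1}\log(Z_n/L_n(u))\ge0$ almost surely.

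Now fix $\varepsilon\in(0,1]$. Take $J=\lfloor\gamma n\rfloor$, with $\gamma>0$ so small that $64\Gamma\le n\varepsilon^2$ for large $n$. Then (7.1) is exponentially small in $n$. By (2.1), Markov's inequality and the Borel–Cantelli lemma, $Z_n(\|v-u\|_1>\varepsilon)/L_n(u)$ decays exponentially almost surely. This proves (a).

(b) Take $\delta,s,\omega$ as in the proof of Theorem 6.2, and put $u'=u$. By (7.2), $\Pi(\mathcal U)\ge e^{-Cs}$. The mean divergence on $\mathcal U$ is $O(\delta^2)$. So again $Z_n/L_n(u)\ge e^{-2s\omega}$ with probability $1-o(1)$.

Take $\varepsilon=\varepsilon_n\log n$ and $J=\lceil s\omega^2\log^2n\rceil$. Then $\Gamma=O(s\omega^2\log^3n)$, while $n\varepsilon^2\ge s\log^{10/3}n$. Thus (7.1) applies, and its right-hand side is $o(e^{-2s\omega})$. Conclude with (2.1). ∎

## 8 Discussion

**Practical implications.** When the constant model has positive weight, a finite moment $\mathbb EK^{1/4}$ implies (T), and a finite moment of any higher order implies (S). For example, $\nu_k\propto k^{-2}$ has infinite mean, yet it adapts over all the Hölder balls of Section 6.

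**Prior choice.** Excluding the smallest models raises $\kappa$ and so forces a lighter tail. The law of the partition matters too. Regular partitions eventually separate every sample point, and can then imitate noise at no cost in likelihood. Trees of uniform shape rarely do so at any size, by Lemma 7.1.

**Limitations.** We assume uniform covariates and uniform heights. The contraction results require success probabilities bounded away from $0$ and $1$, and we do not claim that their logarithmic factors are optimal. For Voronoi partitions we treat pure noise and Hölder functions, but not arbitrary measurable functions.

## Appendix A. Regularity of the Partition Priors

**Proposition A.1.** The dyadic, interval and Voronoi families are regular.

*Proof.* The dyadic case is immediate. In the other two cases, call the cut points or sites *seeds*.

**(R1).** We may assume that $k$ is large. Divide the domain into $\lfloor k^{1/d}\rfloor^d$ equal cubes. Call a cube good if it contains exactly one seed, and that seed lies in the middle third along each axis. Each cube is good with probability at least $c$. Moving one seed changes the number of good cubes by at most two. By McDiarmid's inequality, there are at least $ck$ good cubes except with probability $Ce^{-ck}$.

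The Voronoi cell of such a seed contains a ball whose radius is one sixth of the side of the cube. For intervals, the cell to the right of the seed contains a third of the cube. Distinct seeds give distinct cells.

**(R2).** We may assume $1\le\lambda<k$. For each cell larger than $\lambda/k$, there are a point $x$ in the domain and a radius $\rho$ with $c(\lambda/k)^{1/d}\le\rho\le\sqrt d$ such that:

- the open ball $B(x,\rho)$ contains no seed;
- the cell lies in the closed ball $\bar B(x,2\rho)$.

For an interval, take its midpoint and half its length. For a Voronoi cell, take the point of its closure farthest from the site, and let $\rho$ be that distance.

Choose a grid of cubes of volume $b\asymp\lambda/k$, with diameter at most half the lower bound on $\rho$. Each ball $B(x,\rho)$ then contains seedless grid cubes of total volume at least $c\rho^d$. By the Vitali covering lemma, $V_\lambda\le CbN_0$, where $N_0$ counts the seedless cubes.

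There are at least $k/2$ seeds, so any $q$ given cubes are all seedless with probability at most $e^{-qkb/2}$. Expanding $e^{kbN_0/4}$ as a product over cubes gives
$$\mathbb Ee^{kbN_0/4}\le(1+e^{-kb/4})^{1/b}\le\exp(ke^{-kb/4}),$$
provided $kb\ge1$. This holds once $\lambda\ge C$, and (R2) follows.

**(R3).** Cut points divide $n$ points in at most $(n+1)^{k-1}$ ways. A Voronoi partition of $n$ points is determined by the signs of at most $nk^2$ quadratic polynomials in the $kd$ site coordinates. Any $M$ quadratics in $p$ variables have at most $(CM)^p$ sign patterns (Pollack and Roy, 1993). This gives (R3).

**(R4).** Let $g_0,\dots,g_m$ be the spacings of $m$ uniform points in $[0,1]$. Take exponents $e_l\in[0,9/10]$, at most $2q$ of them nonzero. The Dirichlet integral gives
$$\mathbb E\prod_lg_l^{-e_l}=\frac{\Gamma(m+1)\prod_l\Gamma(1-e_l)}{\Gamma(m+1-\sum_le_l)}\le C_q(m+1)^{2q}. \tag{A.1}$$
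This settles the interval case.

For a Voronoi site $z_i$ and a coordinate $l$, consider the distance from $z_{il}$ to $\{0,1\}$ and its distance to the second nearest of the other $z_{i'l}$, if there is one. Let $h_{il}$ be the smaller of the two. All but at most one of the other sites are at distance at least $\max_lh_{il}$ from $z_i$.

The box centred at $z_i$ with half-sides $h_{il}/(2\sqrt d)$ lies in the domain, and within distance $\frac12\max_lh_{il}$ of $z_i$. The half of this box facing away from the one exceptional site lies in $A_i$. Hence $|A_i|\ge c\prod_lh_{il}$. The coordinates are independent, so it suffices to bound $\mathbb E\prod_{i\le q}h_{il}^{-3/5}$ for a single $l$.

Condition on the ranks, which are independent of the spacings $g_0,\dots,g_k$. For the point of rank $p$, we have $h_{il}\ge\max_{t\in T_p}g_t$ for some set $T_p\subseteq\{0,\dots,k\}$ in the list
$$\{p-2,p-1\},\quad\{p-1,p\},\quad\{p,p+1\},\quad\{0\}\ \text{if }p=1,\quad\{k\}\ \text{if }p=k.$$
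Sum over the at most $5^q$ choices of these sets, and fix one choice.

Take any subfamily of the chosen sets, and a maximal run of $t$ consecutive indices in its union. Since $T_p$ contains $p-1$ or $p$, the run contains $T_p$ for at most $t+1$ ranks $p$. When $t=1$, it does so for at most one. The subfamily therefore has at most $3/2$ times as many members as its union has elements.

By the fractional form of Hall's theorem, each point can distribute its exponent $3/5$ over $T_p$ so that no spacing receives more than $9/10$. A maximum is at least any weighted geometric mean, so (A.1) completes the proof. ∎
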